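# A Short Proof of the Regret Bound for Bayesian Optimization via Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embeddings make Bayesian optimization possible in very high dimension when the objective varies along only $d$ directions. The main guarantee for the resulting algorithm, REMBO, is that its simple regret is $\mathcal O(t^{-1/d})$ with high probability. The known proof combines the Fourier theory of reproducing kernel Hilbert spaces, tail bounds for singular values, and a separate convergence theorem for expected improvement. In this paper, we give a short proof that uses none of these results. Its main step is one inequality: the distance from a new query to every earlier query is at least a constant times the current regret. Among $t$ points of a bounded set in $\mathbb R^d$, some two are within $\mathcal O(t^{-1/d})$ of each other, and the rate follows. The proof is self-contained, gives an explicit constant, and also covers Matérn kernels.

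## 1. Introduction

Consider a function $f$ on a compact set $\mathcal X\subset\mathbb R^D$, and the task of approaching
$$\max_{x\in\mathcal X}f(x)$$
with few evaluations of $f$. Bayesian optimization models $f$ by a Gaussian process (GP) and evaluates it wherever an acquisition function, most often the expected improvement (EI), is largest (Močkus, 1982; Jones, Schonlau, & Welch, 1998).

For large $D$, Wang, Hutter, Zoghi, Matheson, and de Freitas (2016) proposed to run this procedure on a random $d$-dimensional subspace. Their main result, Theorem 11, concerns functions that vary along $d$ unknown directions. It says that the simple regret on the subspace is $\mathcal O(t^{-1/d})$ with high probability. Their proof first shows that the embedded objective lies in the reproducing kernel Hilbert space (RKHS) of the algorithm's kernel. It then quotes Theorem 2 of Bull (2011), which contains the whole analysis of the algorithm.

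Bull bounds EI by the improvement actually realized plus a multiple of the posterior standard deviation. He counts the steps at which each of these terms is large, and so finds a step at which both are small. Recently, Vazquez and Petit (2026) turned the same bound into a recursion for the regret, which they solve after ranking the standard deviations. With Gram determinants and Kolmogorov widths, they obtain a rate for the squared exponential kernel that is much faster than $t^{-1/d}$. In both analyses, the realized improvement has to be tracked over the whole run.

In this paper, we show that the theorem of Wang et al. needs no such tracking. A query close to an earlier one cannot improve much on it, so its EI is small. On the other hand, the EI of a maximizer is at least a fixed fraction of the regret. Hence
$$\text{regret at time }t\;\le\;\text{constant}\times\min_{i\le t}\|y_{t+1}-y_i\|,\tag{1}$$
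where $y_1,y_2,\dots$ are the queries. It remains only to look at the closest pair of queries. Our contribution is this simpler proof, and we do not improve the known rates.

Several ingredients come from earlier work. Vazquez and Bect (2010) proved, without a rate, that EI tends to zero along a convergent subsequence of queries. Our upper bound on EI is a quantitative form of their argument. Our lower bound is a cruder form of one in Lemma 8 of Bull (2011). Separating queries in proportion to the regret and then packing them is the standard analysis of the Piyavskii–Shubert algorithm (see Bouttier, Cesari, Ducoffe, & Gerchinovitz, 2020). Comparing kernels through their spectral densities is also standard (Aronszajn, 1950; Zhang & Zhao, 2013), and it underlies Lemma 15 of Wang et al. We have not seen inequality (1) in earlier work on EI.

Sections 2 and 3 describe the algorithm, and Section 4 states the theorem. The complete proof is in Appendix B.

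## 2. Bayesian Optimization

Let $g$ be a function on a nonempty compact set $\mathcal Y\subset\mathbb R^d$, observed without noise. Put $K(v)=\exp(-\|v\|^2/2)$. For a length scale $\ell>0$, the prior is the zero-mean GP $F$ with the squared exponential kernel
$$k_\ell(y,y')=K\big((y-y')/\ell\big).$$
We write $\operatorname{sd}$ for the standard deviation under this prior.

Gaussian conditioning is least-squares prediction (Rasmussen & Williams, 2006). Given queries $y_1,\dots,y_t$, the posterior mean and standard deviation at $y$ are therefore
$$\mu_t(y)=\sum_{i\le t}w_i\,g(y_i),\qquad \sigma_t(y)=\operatorname{sd}\Big(F(y)-\sum_{i\le t}w_iF(y_i)\Big),\tag{2}$$
where the weights $w_i=w_i(y)$ minimize the standard deviation on the right. Solving the normal equations gives the usual matrix formulas, which we will not need. If the minimizing weights are not unique, any choice may be used.

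Let $m_t=\max_{i\le t}g(y_i)$, and let $Z$ be a standard normal variable. The expected improvement is
$$u_t(y)=\mathbb E\big[(\mu_t(y)+\sigma_t(y)Z-m_t)^+\big].\tag{3}$$
The first query $y_1\in\mathcal Y$ is arbitrary. For $t\ge1$, the query $y_{t+1}$ is any maximizer of $u_t$ on $\mathcal Y$.

## 3. Random Embedding for Bayesian Optimization

We first make precise what it means for $f$ to vary along few directions.

**Definition 1.** The *effective dimension* $d_e$ of $f:\mathbb R^D\to\mathbb R$ is the least dimension of a linear subspace $\mathcal T$ such that $f(x)$ depends only on the orthogonal projection $x_\top$ of $x$ onto $\mathcal T$. If the columns of $\Phi\in\mathbb R^{D\times d_e}$ are an orthonormal basis of $\mathcal T$, we call $h(z)=f(\Phi z)$ the *canonical representation* of $f$ on $\mathcal T$.

Thus $f(x)=h(\Phi^Tx)$. Let $A\in\mathbb R^{D\times d}$ have independent standard normal entries. The embedded objective is
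$$g(y)=f(Ay)=h(By),\qquad B=\Phi^TA.\tag{4}$$
Since $\Phi^T\Phi=I$, the entries of $B$ are again independent standard normals. In particular, the law of $B$ does not depend on $D$. When $d=d_e$, the matrix $B$ is almost surely invertible, because its determinant is a nonzero polynomial in its entries.

The next statement explains why it is reasonable to optimize $g$ in place of $f$. It contains Theorems 2 and 3 of Wang et al., without their factor $\sqrt{d_e}$ in the norm bound.

**Theorem 2.** *Let $d\ge d_e$. Almost surely, every $x\in\mathbb R^D$ has a $y\in\mathbb R^d$ with $f(Ay)=f(x)$. For each fixed $x$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ this $y$ can be chosen with $\|y\|\le\|x_\top\|/\epsilon$.*

*Proof.* See Appendix A. ∎

This sharper form is known: Cartis and Otemissov (2022) found the exact law of the smallest such norm. We include it for completeness, and the proof of the regret bound does not use it.

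The regret bound concerns the following version of REMBO, which has a fixed length scale and stays inside $\mathcal X$.

> **Algorithm 1: REMBO inside $\mathcal X$**
> 1. Draw $A$, and set $\mathcal Y=\{y\in\mathbb R^d: Ay\in\mathcal X\}$ and $g(y)=f(Ay)$.
> 2. Evaluate $g$ at some $y_1\in\mathcal Y$.
> 3. For $t=1,2,\dots$, evaluate $g$ at a point $y_{t+1}\in\arg\max_{y\in\mathcal Y}u_t(y)$, using the kernel $k_\ell$.

## 4. Regret Bounds

Two more definitions are needed to state the result.

**Definition 3.** The *simple regret* with respect to $\operatorname{Im}A\cap\mathcal X$ after $t$ queries is
$$\operatorname{reg}_t=\sup_{\operatorname{Im}A\cap\mathcal X}f-\max_{i\le t}f(Ay_i)=\sup_{\mathcal Y}g-m_t.$$

**Definition 4.** For a symmetric positive definite matrix $\Delta$, the *skew squared exponential kernel* is $k_\Delta(z,z')=K(\Delta^{-1/2}(z-z'))$. Its RKHS on $\mathbb R^d$ is denoted by $\mathcal H_\Delta$, with norm $\|\cdot\|_\Delta$.

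**Theorem 5.** *Let $\mathcal X\subset\mathbb R^D$ be compact and contain the origin. Let $f$ have effective dimension $d$ and canonical representation $h\in\mathcal H_\Delta$, where the eigenvalues of $\Delta$ lie in $[r^2,R^2]$ and $0<r\le R$. For each $\epsilon\in(0,1)$ there is a number $\beta=\beta(d,\epsilon)$ such that, with probability at least $1-\epsilon$, Algorithm 1 with $\ell=r/\beta$ satisfies*
$$\operatorname{reg}_T\le C\,T^{-1/d}\qquad\text{for all }T\ge2.$$
*The constant is*
$$C=\frac{4\beta\rho\,(2N+1)}{\ell\;\mathbb P(Z\ge N)},\qquad\text{where}\quad N=\|h\|_\Delta\Big(\frac{\beta R}{\ell}\Big)^{d/2},\quad \rho=\max_{x\in\mathcal X}\|\Phi^Tx\|.$$

This is Theorem 11 of Wang et al., with an explicit constant that is not random and involves $\mathcal X$ and $D$ only through $\rho$. Their assumptions that $\mathcal X$ is convex and has nonempty interior are not needed.

The proof, given in Appendix B, runs as follows. For small $\ell$, every finite linear combination of values of $g$ is at most $N$ times its prior standard deviation. This property gives inequality (1), and a comparison of volumes finishes the argument. Table 1 shows what each step replaces.

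| Step | Earlier proofs | This paper |
|---|---|---|
| Relate $g$ to the prior | Fourier description of the RKHS, extension and nesting lemmas, pull-back isomorphism | Cauchy–Schwarz and one comparison of densities |
| Control the embedding | Tail bounds for both extreme singular values | $B$ is almost surely invertible |
| Bound EI | Calculus on its closed form | Two pointwise bounds on the integrand in (3) |
| Derive the rate | Count or rank the variances, then count improvements or solve a recursion | Take the closest pair of queries |

*Table 1: The first two rows refer to Wang et al. (2016), and the last two to Bull (2011) and Vazquez and Petit (2026).*

**Remark 6 (Length scale).** The proof uses only that $\ell\|B\|\le r$ and $\|B^{-1}\|\le\beta$, where $\|\cdot\|$ is the operator norm. It therefore also covers the particular length scale of Wang et al., which they choose so that the first inequality holds with high probability. One explicit choice is $\beta=2d^{3/2}/\epsilon$. Indeed, Markov's inequality gives $\mathbb P(\|B\|>\beta)\le d^2/\beta^2\le\epsilon/2$. By Appendix A and a union bound, with probability at least $1-\epsilon/2$ all columns of $B^{-1}$ have norm at most $2d/\epsilon$, and then $\|B^{-1}\|\le\beta$.

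**Remark 7 (Other priors).** Wang et al. note that their theorem extends to Matérn kernels, and so does our proof. Let $K(v)=\int e^{\mathrm i\,\omega\cdot v}q(\omega)\,d\omega$, where the probability density $q$ is a non-increasing function of $\|\omega\|$. The only step that changes is inequality (7), which becomes
$$s^2\le\int\min\big\{4,\;\|\omega\|^2\|y-y_i\|^2/\ell^2\big\}\,q(\omega)\,d\omega.$$
For Matérn smoothness $\nu$ we have $q(\omega)\propto(2\nu+\|\omega\|^2)^{-\nu-d/2}$. The regret is then $\mathcal O(T^{-1/d})$ for $\nu>1$, $\mathcal O(T^{-1/d}\sqrt{\log T})$ for $\nu=1$, and $\mathcal O(T^{-\nu/d})$ for $\nu<1$. These are the rates of Bull (2011).

Bull's model also puts a flat prior on an unknown constant mean. This restricts the weights in (2) to sum to one. The proof is unchanged, because it compares the optimal weights only with a unit weight on a single query.

## 5. Conclusion

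We have proved the regret bound for REMBO by showing that expected improvement keeps its queries apart in proportion to the regret. The argument needs no recursion, no closed form for the acquisition function, and no random matrix estimates. Like the original theorem, it assumes that the embedding dimension equals the effective dimension and that the search stays inside $\mathcal X$. We do not address the two extensions that Wang et al. leave open, namely larger embeddings and projection onto $\mathcal X$.

## Appendix A. Proof of Theorem 2

*Proof.* By setting the last $d-d_e$ coordinates of $y$ to zero, we may assume that $d=d_e$. Then $B$ is almost surely invertible, and by (4) the point $y=B^{-1}\Phi^Tx$ satisfies $f(Ay)=f(x)$.

For the norm bound we use an observation of Sankar, Spielman, and Teng (2006). Let $b_j$ be the $j$th row of $B$, and let $n_j$ be a unit normal to the other rows, chosen as a function of those rows. The column $B^{-1}e_j$ is orthogonal to the other rows and has inner product $1$ with $b_j$. Its norm is therefore $1/|b_j\cdot n_j|$. Since $b_j$ is independent of $n_j$, the variable $b_j\cdot n_j$ is standard normal, and
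$$\mathbb P\big(\|B^{-1}e_j\|>1/\epsilon\big)=\mathbb P(|Z|<\epsilon)\le\epsilon.$$
For fixed $x$, choose the basis $\Phi$ so that $\Phi^Tx=\|x_\top\|e_1$. Then $y=\|x_\top\|B^{-1}e_1$, and the bound follows. ∎

## Appendix B. Proof of Theorem 5

We say that $g$ is *$N$-dominated* if, for all finite families of points $v_j\in\mathbb R^d$ and real coefficients $c_j$,
$$\Big|\sum_jc_j\,g(v_j)\Big|\le N\operatorname{sd}\Big(\sum_jc_jF(v_j)\Big).\tag{5}$$
The first lemma establishes this property. The second deduces inequality (1) from it.

**Lemma 8.** *Let $h$ and $\Delta$ be as in Theorem 5. If $B$ is invertible, $\ell\|B\|\le r$ and $\|B^{-1}\|\le\beta$, then $g(y)=h(By)$ is $N$-dominated with $N=\|h\|_\Delta(\beta R/\ell)^{d/2}$.*

*Proof.* Let $q$ be the standard normal density on $\mathbb R^d$, so that $K(v)=\int e^{\mathrm i\,\omega\cdot v}q(\omega)\,d\omega$. For an invertible matrix $G$, the substitution $\xi=G^T\omega$ gives
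$$Q(G):=\sum_{j,j'}c_jc_{j'}K\big(G(v_j-v_{j'})\big)=\frac1{|\det G|}\int\Big|\sum_jc_je^{\mathrm i\,\xi\cdot v_j}\Big|^2q(G^{-T}\xi)\,d\xi.\tag{6}$$
Take $G=\Delta^{-1/2}B$. Since $\|G\|\le1/\ell$, we have $\|G^{-T}\xi\|\ge\ell\|\xi\|$, and hence $q(G^{-T}\xi)\le q(\ell\xi)$. Since $\|G^{-1}\|\le\beta R$, we have $1/|\det G|\le(\beta R)^d$. Comparing (6) for $G$ and for $I/\ell$, we get $Q(G)\le(\beta R/\ell)^d\,Q(I/\ell)$.

By the reproducing property and the Cauchy–Schwarz inequality,
$$\Big|\sum_jc_j\,g(v_j)\Big|^2=\Big\langle h,\sum_jc_j\,k_\Delta(Bv_j,\cdot)\Big\rangle_\Delta^2\le\|h\|_\Delta^2\,Q(G)\le N^2\,Q(I/\ell).$$
Finally, $Q(I/\ell)$ is the variance of $\sum_jc_jF(v_j)$. ∎

**Lemma 9.** *If $g$ is $N$-dominated, then the queries of Section 2 satisfy, for all $1\le i\le t$,*
$$\mathbb P(Z\ge N)\operatorname{reg}_t\;\le\;(2N+1)\,\|y_{t+1}-y_i\|/\ell.$$

*Proof.* For $y\in\mathcal Y$, put $s=\operatorname{sd}(F(y)-F(y_i))$. Since $1-e^{-a}\le a$,
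$$s^2=2-2k_\ell(y,y_i)\le\|y-y_i\|^2/\ell^2.\tag{7}$$
We also have
$$\sigma_t(y)\le s,\qquad|g(y)-\mu_t(y)|\le N\sigma_t(y),\qquad|g(y)-g(y_i)|\le Ns.$$
The first inequality holds because the weights in (2) are optimal, and the other two are instances of (5).

*Lower bound.* On the event $Z\ge N$ we have $\mu_t(y)+\sigma_t(y)Z\ge g(y)$. Hence $u_t(y)\ge\mathbb P(Z\ge N)\,(g(y)-m_t)$. Taking the supremum over $y\in\mathcal Y$ gives
$$u_t(y_{t+1})\ge\mathbb P(Z\ge N)\operatorname{reg}_t.$$

*Upper bound.* Since $m_t\ge g(y_i)$,
$$\mu_t(y)+\sigma_t(y)Z-m_t\le\big(\mu_t(y)-g(y)\big)+\big(g(y)-g(y_i)\big)+\sigma_t(y)|Z|\le(2N+|Z|)\,s.$$
As $\mathbb E|Z|\le1$, it follows that $u_t(y)\le(2N+1)s$. Take $y=y_{t+1}$ and apply (7). ∎

*Proof of Theorem 5.* The matrix $B$ is almost surely invertible, and its law depends only on $d$. So there is a $\beta=\beta(d,\epsilon)$ such that $\|B\|\le\beta$ and $\|B^{-1}\|\le\beta$ with probability at least $1-\epsilon$. We work on this event, with $\ell=r/\beta$. By (4) and Lemma 8, $g$ is $N$-dominated. The set $\mathcal Y$ is closed and contains the origin. It is also bounded, since each $y\in\mathcal Y$ satisfies $\|y\|\le\beta\|\Phi^TAy\|\le\beta\rho$.

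Let $y_i$ and $y_{t+1}$, with $i\le t<T$, be a closest pair among $y_1,\dots,y_T$, and let $\delta\le2\beta\rho$ be their distance. The $T$ open balls of radius $\delta/2$ around the queries are disjoint, and they lie in the ball of radius $2\beta\rho$ around the origin. Comparing volumes gives $\delta\le4\beta\rho\,T^{-1/d}$. The regret is non-increasing, so Lemma 9 yields
$$\operatorname{reg}_T\le\operatorname{reg}_t\le\frac{(2N+1)\,\delta}{\ell\;\mathbb P(Z\ge N)}\le C\,T^{-1/d}.\qquad∎$$
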